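\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\newcommand{\eps}{\varepsilon}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
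\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{A short proof of the Qiu--Yang theorem on stochastic path-dependent
Hamilton--Jacobi equations in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qiu and Yang [ESAIM Control Optim. Calc. Var. 30 (2024), 12] showed that the value function of a controlled evolution equation with random, path-dependent coefficients is the unique viscosity solution of a stochastic path-dependent Hamilton--Jacobi (SPHJ) equation. We give a short proof, for the same notion of solution. The setting is a bounded coercive linear operator on a compactly embedded Gelfand triple, a Brownian filtration, a compact metric control set, and bounded coefficients that are Lipschitz in the path. Uniqueness follows from one optimal stopping problem and one explicit test function, and the coefficients are never approximated. The three additional hypotheses of the original uniqueness theorem are not needed.
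\end{abstract}

\section{Introduction}

This paper gives a direct proof of the theorem of Qiu and Yang \cite{QY} that identifies the value function of a non-Markovian control problem in infinite dimensions with the unique viscosity solution of its dynamic programming equation.

Fix $T\in(0,\infty)$. On a complete probability space $(\Omega,\sF,\bP)$, let $\{\sF_t\}$ be the augmented filtration of an $m$-dimensional Wiener process $W$. Let the separable reflexive Banach space $\bV$ be densely and compactly embedded in a separable Hilbert space $\bH$. Thus $\bV\subset\bH\subset\bV^*$, and we normalize $\|\cdot\|_{\bV^*}\le\|\cdot\|_{\bH}\le\|\cdot\|_{\bV}$. The pairing of $\bV^*$ with $\bV$ is written $\la\cdot,\cdot\ra$. Let $A:\bV\to\bV^*$ be linear, and suppose that for some $c_1\in\bR$, $c_2>0$ and $c_3\ge0$,
\begin{equation}\label{coercive}
2\la Aw,w\ra\le c_1\|w\|_{\bH}^2-c_2\|w\|_{\bV}^2,\qquad \|Aw\|_{\bV^*}\le c_3\|w\|_{\bV},\qquad w\in\bV.
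\end{equation}

The set $\cU$ of controls consists of the adapted processes with values in a nonempty compact metric space $U$. For a path $x$, we write $x(t)$ for its value at $t$ and $x_t$ for its restriction to $[0,t]$. Given $\theta\in\cU$, the state $X=X^{t,x;\theta}$ solves
\begin{equation}\label{state}
X'(s)=AX(s)+\beta(s,X_s,\theta(s)),\quad t<s<T;\qquad X_t=x_t.
\end{equation}
The realized cost, the cost functional and the value function are
\begin{equation}\label{value}
\begin{gathered}
I(t,x_t;\theta)=\int_t^T f(s,X_s,\theta(s))\,ds+G(X_T),\\
J(t,x_t;\theta)=E_{\sF_t}I(t,x_t;\theta),\qquad V(t,x_t)=\essinf_{\theta\in\cU}J(t,x_t;\theta).
\end{gathered}
\end{equation}
The coefficients $\beta,f,G$ depend measurably on $\omega$. The associated SPHJ equation is
\begin{equation}\label{SPHJ}
-\fd_tu(t,x_t)-\cH(t,x_t,\nabla u(t,x_t))=0,\quad t<T;\qquad u(T,\cdot)=G,
\end{equation}
where $\fd_t$ and $\nabla$ are defined in Section 2 and, for $p\in\bV$,
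\[
\cH^v(t,x_t,p)=\la Ax(t)+\beta(t,x_t,v),p\ra+f(t,x_t,v),\qquad \cH=\min_{v\in U}\cH^v.
\]

We prove that $V$ is the unique viscosity solution of \eqref{SPHJ} when the coefficients are bounded and Lipschitz for the uniform norm of $\bH$-valued paths (Assumption $(\cA1)$ and Theorems \ref{exist} and \ref{main}). This contains Theorems 3.6 and 4.3 of \cite{QY}; numbers refer to the arXiv version. The uniqueness theorem there has a further assumption $(\cA2)$: the operator $A$ commutes with the finite-dimensional projections of an orthonormal basis, the coefficients are Lipschitz for the uniform norm of $\bV^*$-valued paths, and $\beta,f$ are continuous in time. We use none of these conditions.

\begin{exam}
On a bounded smooth domain $\mathcal O$, take $\bV=W_0^{1,2}(\mathcal O)$, $\bH=L^2(\mathcal O)$ and $A=\Delta+\partial_1$. Let $U=[-1,1]$, $\beta(t,x_t,v)=v\sin(x(t/2))$, $f=v^2 1_{\{W^1(t)>0\}}$ and $G(x)=1\wedge\|x(T)\|_{\bH}$. Our assumptions hold, although $A$ is not symmetric, $G$ is not Lipschitz in $\bV^*$, and $f$ is not continuous in time.
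\end{exam}

For deterministic path-dependent equations, viscosity solutions based on compact sets of paths were studied by Lukoyanov \cite{Luk}, and on Gelfand triples by Bayraktar and Keller \cite{BK}; see \cite{BGK,Gom} for recent uniqueness results. Measurable random coefficients were treated in \cite{Q18,QW,Q22}, and the closest earlier work is \cite{QY}. The uniqueness proof in \cite{QY} first compares viscosity semisolutions with smooth ones, and then constructs smooth semisolutions close to $V$. The construction uses cylindrical approximations of the coefficients, a finite-dimensional projection, an auxiliary Brownian motion, regularity theory for uniformly parabolic Bellman equations, and backward equations that absorb the errors. Recently Qiu \cite{Q26} avoided Markovian approximations for second-order equations on $\bR^d$, with state-dependent coefficients and a different notion of contact. That proof also constructs comparison fields, the lower ones by shaking and regularizing the value function.

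We construct no smooth semisolution. Instead we compare a supersolution with $V$ itself, by doubling the path variable. There are three points to the argument. First, time need not be doubled, because $V$ plus the running cost is a submartingale along every controlled trajectory. Hence all processes stay adapted, and optimal stopping provides a contact point. Second, the penalty need not be an admissible test function. The paths in the definition of a viscosity solution are equicontinuous in $\bV$, so the gradient of the penalty can be frozen at a deterministic vector, for a short time and on an event of positive probability. This leaves an affine test function. Third, subsolutions need no separate argument: fixing a control and changing signs turns them into supersolutions.

The individual devices are known. Doubling of variables goes back to Crandall and Lions \cite{CL}. Finding a contact point by optimal stopping comes from \cite{EKTZ} and is also used in \cite[Proposition 4.1]{QY}. Our penalty is a regularized and weighted form of Zhou's functional \cite{Zhou}, which plays a similar role in \cite{GLP,BGK}. Affine test functions with a frozen Hamiltonian are used to pass from viscosity to minimax solutions, as in \cite[Theorem 3.2]{BGK}; compare also the semijets of \cite{RTZ}. Time integrals in test functions are customary for time-measurable Hamiltonians \cite{LP}, and our choice of control is the extremal shift of Krasovskii and Subbotin \cite{KSub}. Upper bounds along fixed controlled trajectories appear in \cite{Q26}. Our contribution is to combine these devices so that the approximation procedure becomes unnecessary.

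Section 2 contains the definitions and the textbook facts that we quote. Section 3 gives the auxiliary results and existence. Section 4 proves uniqueness and does not depend on Section 3.2. Two standard arguments are written out in the appendix. No result of \cite{QY} is used.

\section{Preliminaries and definition of viscosity solution}

\subsection{Preliminaries}

For a Banach space $\bB$, let $\Lambda_t(\bB)$ and $\Lambda^0_t(\bB)$ be the spaces of c\`adl\`ag and of continuous paths $[0,t]\to\bB$, with the uniform norm $\|\cdot\|_{0,\bB}$. Their unions over $t\in[0,T]$ are $\Lambda(\bB)$ and $\Lambda^0(\bB)$. The distance between $x_r$ and $y_t$ is
\[
\sqrt{|t-r|}+\sup_{s\le T}\|x(s\wedge r)-y(s\wedge t)\|_{\bB}.
\]
A path given only on $[0,t]$ is extended by its last value. For a path $x$ on $[0,T]$, we abbreviate $u(t,x_t)$ to $u(t,x)$, and likewise for the other functionals. Adapted processes are taken in progressively measurable versions.

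The space $\cS^2(\Lambda(\bB))$ consists of the adapted real random fields $u$ on $\Lambda(\bB)$ that are a.s.\ continuous and satisfy $E\sup_{t,x}|u(t,x)|^2<\infty$. The space $\cS^2(\Lambda^0(\bB))$ is defined in the same way. The space $\cL^2(\Lambda(\bB);\bB')$ consists of the adapted $\bB'$-valued fields that are continuous in the path for a.e.\ $(\omega,t)$ and satisfy $E\int_0^T\sup_x\|u(t,x)\|_{\bB'}^2dt<\infty$.

Besides \eqref{coercive}, our only assumption on the data is the following.

\medskip\noindent
$(\cA1)$ For fixed $x\in\Lambda_T^0(\bH)$ and $v\in U$, the processes $\beta(\cdot,x,v)$ and $f(\cdot,x,v)$ are adapted, and $G(x)$ is $\sF_T$-measurable. The map $v\mapsto(\beta,f)(t,x,v)\in\bV^*\times\bR$ is continuous. There is $L>0$ such that, for all $\omega,t,v$ and all $x,y\in\Lambda^0_T(\bH)$,
\begin{gather*}
\max\{\|\beta(t,x,v)\|_{\bH},\,|f(t,x,v)|,\,|G(x)|\}\le L,\qquad |G(x)-G(y)|\le L\|x-y\|_{0,\bH},\\
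\max\{\|\beta(t,x,v)-\beta(t,y,v)\|_{\bV^*},\,|f(t,x,v)-f(t,y,v)|\}\le L\|x_t-y_t\|_{0,\bH}.
\end{gather*}

Assumption $(\cA1)$ of \cite{QY} implies this one, after doubling $L$ and setting the coefficients to zero on a null set. One null set suffices because $\Lambda_T^0(\bH)$ is separable.

We record two consequences. By \eqref{coercive} and Young's inequality,
\begin{equation}\label{young}
2\la Aw+g,w\ra\le c_1\|w\|_{\bH}^2+c_2^{-1}\|g\|_{\bV^*}^2,\qquad w\in\bV,\ g\in\bV^*.
\end{equation}
Thus, with $\kappa=c_1^++L^2/c_2$ and $z=y-x$, whenever $z(t)\in\bV$ we have
\begin{equation}\label{energy}
2\la Az(t)+\beta(t,y,v)-\beta(t,x,v),z(t)\ra\le\kappa\|z_t\|_{0,\bH}^2.
\end{equation}
Next, on each bounded subset of $\Lambda^0_T(\bV)\times\bV$, the function $\cH^v$ is bounded and
\begin{equation}\label{HLip}
|\cH^v(t,x,p)-\cH^v(t,y,q)|\le C\big(\|x_t-y_t\|_{0,\bV}+\|p-q\|_{\bV}\big),
\end{equation}
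uniformly in $(\omega,t,v)$. The same then holds for $\cH$.

Apart from basic functional analysis and stochastic calculus, including martingale representation, we quote three facts. The first is the classical theory of coercive forms. It applies because $\la(c_1/2-A)w,w\ra^{1/2}$ is an equivalent Hilbert norm on $\bV$.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Linear equations} (\cite[Chapter 3]{LM}, \cite[Section 3.6]{Tan}). The operator $A$, with domain $\bV$, generates a strongly continuous analytic semigroup $S$ on $\bV^*$, which restricts to such a semigroup on $\bH$. For $w\in\bH$ and $g\in L^2(t,T;\bV^*)$, the problem $x'=Ax+g$, $x(t)=w$, has a unique solution in $C([t,T];\bH)\cap L^2(t,T;\bV)$. It depends continuously on $(w,g)$ and is given by
\begin{equation}\label{mild}
x(s)=S(s-t)w+\int_t^sS(s-r)g(r)\,dr.
\end{equation}
The function $\|x(\cdot)\|_{\bH}^2$ is absolutely continuous, with derivative $2\la x',x\ra$.

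\item \emph{Measurable maximizers} (\cite[Theorem 18.19]{AB}). Consider a real function on the product of a measurable space and a nonempty compact metric space, measurable in the first variable and continuous in the second. Its maximum over the second variable is measurable and is attained by a measurable selection.

\item \emph{Optimal stopping} (\cite[Theorem D.12]{KS}). If $Y$ is continuous and adapted on $[t_0,T]$ and $E\sup|Y|<\infty$, then some stopping time maximizes $EY(\tau)$ among the stopping times with values in $[t_0,T]$. (One reduces to $Y\ge0$ by adding the continuous martingale $E_{\sF_t}\sup|Y|$.)
\end{enumerate}

\subsection{Definition of viscosity solutions}

We recall Definitions 2.1--2.3 of \cite{QY}. The vertical derivative $\nabla\phi(t,x_t)\in\bV$ of a functional on $\Lambda(\bV^*)$ is the Gateaux derivative at $0$ of $\bV^*\ni w\mapsto\phi(t,x_t+w1_{\{t\}})$.

\begin{defn}\label{test}
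A field $\phi\in\cS^2(\Lambda(\bV^*))$ with $\nabla\phi\in\cL^2(\Lambda(\bV^*);\bV)$ belongs to $\cC^1_{\sF}$ if the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is $(\fd_t\phi,\fd_\omega\phi)\in\cL^2(\Lambda(\bV^*);\bR\times\bR^m)$ such that, for $r\le s$ and every c\`adl\`ag path $x$ that is constant on $[r,T]$,
\[
\phi(s,x)=\phi(r,x)+\int_r^s\fd_t\phi(t,x)\,dt+\int_r^s\fd_\omega\phi(t,x)\,dW(t)\quad\text{a.s.}
\]
\item For a.e.\ $(\omega,t)$, $\|\nabla\phi(t,\cdot)\|_{\bV}$ is bounded on $\Lambda^0_t(\bV^*)$ by one deterministic constant.
\item There are $\alpha\in(0,1)$ and a partition $0=\underline t_0<\dots<\underline t_n=T$ such that $\nabla\phi$ is a.s.\ jointly continuous for times in each $(\underline t_j,\underline t_{j+1})$. Moreover, for each small $\delta>0$, a.s.\ and for a.e.\ $t\in\bigcup_j(\underline t_j,\underline t_{j+1}-\delta]$, the functionals $\phi,\nabla\phi,\fd_t\phi,\fd_\omega\phi$ are $\alpha$-H\"older on $\Lambda^0_t(\bV^*)$, with a deterministic constant depending on $\delta$.
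\end{enumerate}
\end{defn}

For $k\in\bN^+$ and $\xi_t\in\Lambda_t^0(\bV)$, let
\begin{align*}
\cK_k(t,\xi)=\big\{x\in\Lambda_T^0(\bH)\cap L^2(0,T;\bV):\ &x_t=\xi_t,\ \ x'=Ax+g\text{ on }(t,T)\\
&\text{for some }g\text{ with }\|g\|_{L^\infty(0,T;\bH)}\le k\big\}.
\end{align*}
The restrictions of these paths to $[0,s]$ form the set $\Lambda^{0,k;\xi}_{t,s}(\bV)$ of \cite{QY}.

Let $\cT^\tau$ be the set of stopping times $\sigma$ with $\tau\le\sigma\le T$. Take $\tau\in\cT^0$, an event $\Omega_\tau\in\sF_\tau$ of positive probability, and an $\sF_\tau$-measurable path $\xi_\tau\in\Lambda^0_\tau(\bV)$. The set $\overline\cG u(\tau,\xi;\Omega_\tau,k)$ consists of those $\phi\in\cC^1_{\sF}$ for which there is $\hat\tau\in\cT^\tau$ with $\hat\tau>\tau$ such that, a.s.\ on $\Omega_\tau$,
\begin{equation}\label{contact}
(\phi-u)(\tau,\xi)=0=\esssup_{\sigma\in\cT^\tau}E_{\sF_\tau}\Big[\sup_{x\in\cK_k(\tau,\xi)}(\phi-u)(\sigma\wedge\hat\tau,x)\Big].
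\end{equation}
The set $\underline\cG u(\tau,\xi;\Omega_\tau,k)$ is defined with $\essinf$ and $\inf$ in place of $\esssup$ and $\sup$.

\begin{defn}\label{visc}
A field $u\in\cS^2(\Lambda^0(\bH))$ is a \emph{viscosity supersolution} of \eqref{SPHJ} if $u(T,\cdot)\ge G$ a.s.\ and there are arbitrarily large $k$ such that, for all $(\tau,\xi,\Omega_\tau)$ as above and all $\phi\in\overline\cG u(\tau,\xi;\Omega_\tau,k)$,
\begin{equation}\label{super}
\operatorname*{ess\,limsup}_{(s,x)\to(\tau^+,\xi)}\{-\fd_s\phi(s,x)-\cH(s,x,\nabla\phi(s,x))\}\ge0\quad\text{a.s. on }\Omega_\tau.
\end{equation}
It is a \emph{viscosity subsolution} if $u(T,\cdot)\le G$ a.s.\ and there are arbitrarily large $k$ such that, for all $(\tau,\xi,\Omega_\tau)$ and all $\phi\in\underline\cG u(\tau,\xi;\Omega_\tau,k)$,
\begin{equation}\label{sub}
\operatorname*{ess\,liminf}_{(s,x)\to(\tau^+,\xi)}\{-\fd_s\phi(s,x)-\cH(s,x,\nabla\phi(s,x))\}\le0\quad\text{a.s. on }\Omega_\tau.
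\end{equation}
A \emph{viscosity solution} has both properties.
\end{defn}

As in the existence proof of \cite{QY}, the limit in \eqref{super} is
\[
\lim_{\delta\downarrow0}\ \esssup_{s\in(\tau,\tau+\delta)}\ \sup_{x\in\cK_k(\tau,\xi)},
\]
and the limit in \eqref{sub} is its counterpart with infima. The convergence of $x_s$ to $\xi_\tau$ is automatic, by Lemma \ref{paths} below.

\section{Existence of the viscosity solution}

\subsection{Some auxiliary results}

The compactness in the first lemma is known \cite{BK}. We shall also need the equicontinuity in $\bV$.

\begin{lem}\label{paths}
For $\xi_t\in\Lambda^0_t(\bV)$ and $k\in\bN^+$, the set $\cK_k(t,\xi)$ is a bounded and equicontinuous subset of $C([0,T];\bV)$, and it is compact in $C([0,T];\bH)$.
\end{lem}

\begin{proof}
Since $\bV$ is the domain of the generator in $\bV^*$, the semigroup $S$ is strongly continuous on $\bV$. By analyticity, $S(r):\bH\to\bV$ is norm continuous in $r>0$, and $\|AS(r)w\|_{\bH}\le Cr^{-1}\|w\|_{\bH}$ for $0<r\le T$. Applying \eqref{coercive} to $S(r)w$ gives
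\begin{equation}\label{smoothing}
\|S(r)\|_{\bH\to\bV}\le Cr^{-1/2},\qquad 0<r\le T.
\end{equation}
So the integral in \eqref{mild} is the convolution of an integrable kernel with a function bounded by $k$. Boundedness and equicontinuity in $\bV$ follow, the latter from the continuity of translations in $L^1$.

The embedding $\bV\subset\bH$ is compact, so the Arzel\`a--Ascoli theorem gives relative compactness in $C([0,T];\bH)$. The set is closed there, being the image of a weakly compact subset of $L^2(0,T;\bH)$ under the continuous affine map $g\mapsto x$.
\end{proof}

The next proposition collects the usual facts about the control problem. Its proof is in the appendix.

\begin{prop}\label{DPP}
Let $(\cA1)$ hold. Equation \eqref{state} has a unique solution for every $x_t\in\Lambda^0_t(\bH)$ and $\theta\in\cU$. The value function has a bounded version in $\cS^2(\Lambda^0(\bH))$, with $V(T,\cdot)=G$. For $\tau\in\cT^0$, $\sigma\in\cT^\tau$, $\Gamma\in\sF_\tau$ and every $\sF_\tau$-measurable $\xi\in\Lambda^0_T(\bH)$,
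\begin{equation}\label{dpp}
E[1_\Gamma V(\tau,\xi)]=\inf_{\theta\in\cU}E\Big[1_\Gamma\Big(\int_\tau^\sigma f(s,X^{\tau,\xi;\theta},\theta(s))\,ds+V(\sigma,X^{\tau,\xi;\theta})\Big)\Big].
\end{equation}
\end{prop}

Since $\Gamma$ is arbitrary, every $\theta\in\cU$ satisfies
\begin{equation}\label{submart}
V(\tau,\xi)\le E_{\sF_\tau}\Big[\int_\tau^\sigma f(s,X^{\tau,\xi;\theta},\theta(s))\,ds+V(\sigma,X^{\tau,\xi;\theta})\Big]\quad\text{a.s.}
\end{equation}

\subsection{Existence}

Existence follows in the usual way from \eqref{dpp} and a chain rule, which is also proved in the appendix.

\begin{lem}\label{ito}
Let $(\cA1)$ hold, let $\phi\in\cC^1_{\sF}$, and let $X=X^{\tau,\xi;\theta}$ be as in Proposition \ref{DPP}. Then a.s., for all $s\in[\tau,T]$,
\[
\phi(s,X)=\phi(\tau,\xi)+\int_\tau^s\big(\fd_r\phi(r,X)+\la X'(r),\nabla\phi(r,X)\ra\big)dr+\int_\tau^s\fd_\omega\phi(r,X)\,dW(r).
\]
\end{lem}

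\begin{thm}\label{exist}
Under $(\cA1)$, the value function is a viscosity solution of \eqref{SPHJ}.
\end{thm}

\begin{proof}
Let $k\ge L$, and let $\phi$ belong to $\overline\cG V(\tau,\xi;\Omega_\tau,k)$ or $\underline\cG V(\tau,\xi;\Omega_\tau,k)$, with associated time $\hat\tau$. Take $\xi$ constant after $\tau$ and zero off $\Omega_\tau$. Each $X^\theta=X^{\tau,\xi;\theta}$ lies in $\cK_k(\tau,\xi)$. Put
\[
F(s,x)=\fd_s\phi(s,x)+\cH(s,x,\nabla\phi(s,x)),\qquad
R^\theta(s)=\fd_s\phi(s,X^\theta)+\cH^{\theta(s)}(s,X^\theta,\nabla\phi(s,X^\theta)).
\]
The stochastic integral in Lemma \ref{ito} is a square integrable martingale. Hence \eqref{dpp} gives
\begin{equation}\label{zero}
\inf_{\theta\in\cU}E\Big[1_{\Omega_\tau}\Big(\int_\tau^\sigma R^\theta(s)\,ds-(\phi-V)(\sigma,X^\theta)\Big)\Big]=0,\qquad\sigma\in\cT^\tau.
\end{equation}

Both steps below use the following observation. Suppose that $Z$ is progressively measurable and that $\operatorname{ess\,liminf}_{s\downarrow\tau}Z(s)>0$ with positive probability on $\Omega_\tau$. Then for small $\eps>0$, the stopping time
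$\sigma=\hat\tau\wedge\inf\{s\ge\tau:\int_\tau^s1_{\{Z(r)<\eps\}}dr>0\}$
satisfies
\begin{equation}\label{local}
Z\ge\eps\ \text{ a.e. on }[\tau,\sigma],\qquad E[1_{\Omega_\tau}(\sigma-\tau)]>0.
\end{equation}

\textbf{Step 1.} Suppose that $\phi\in\overline\cG V$ and \eqref{super} fails. Put $Z(s)=\inf_{x\in\cK_k(\tau,\xi)}F(s,x)$ for $s\ge\tau$. By \eqref{smoothing}, the map $g\mapsto x$ is continuous from $L^3(0,T;\bH)$ to $C([0,T];\bV)$. So the infimum can be taken over a fixed countable set of functions $g$, and $Z$ is progressively measurable. Take $\sigma$ as in \eqref{local}. For every $\theta$ we have $R^\theta\ge Z$, and $E[1_{\Omega_\tau}(\phi-V)(\sigma,X^\theta)]\le0$ by \eqref{contact}. The infimum in \eqref{zero} is then positive, a contradiction.

\textbf{Step 2.} Suppose that $\phi\in\underline\cG V$ and \eqref{sub} fails. By (F2), choose $\theta\in\cU$ such that $\theta(s)$ minimizes $v\mapsto\cH^v(s,\xi,\nabla\phi(s,\xi))$ for $s\ge\tau$. By Lemma \ref{paths}, $\|X^\theta_s-\xi_s\|_{0,\bV}\to0$ as $s\downarrow\tau$. Hence \eqref{HLip} and Definition \ref{test}(ii),(iii) show that $R^\theta(s)-F(s,X^\theta)\to0$ as $s\downarrow\tau$ outside a null set of times. We may therefore take $\sigma$ as in \eqref{local} with $Z=-R^\theta$. Since $E[1_{\Omega_\tau}(\phi-V)(\sigma,X^\theta)]\ge0$, the expectation in \eqref{zero} is negative for this $\theta$, a contradiction.
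\end{proof}

\section{Uniqueness}

\subsection{A penalty functional}

Fix $\eps>0$, and let $\lambda=2\kappa+2$ and $\gamma(t)=L\eps^{-1}e^{\lambda(T-t)}$. For $z\in\Lambda_T^0(\bV)$, set
\[
a(t)=\eps^2+\|z(t)\|_{\bH}^2,\qquad b(t)=\max_{r\le t}a(r),
\]
\[
\Psi(t,z)=\gamma(t)\Big(b(t)+\frac{a(t)^2}{b(t)}\Big),\qquad p(t,z)=4\gamma(t)\frac{a(t)}{b(t)}\,z(t)\in\bV.
\]
Without the term $\eps^2$, the expression $b+a^2/b=(b-a)^2/b+2a$ is the functional of \cite{Zhou}. Clearly
\begin{equation}\label{lower}
\Psi(t,z)\ge\gamma(t)b(t)\ge L\max\{\eps,\|z_t\|_{0,\bH}\}.
\end{equation}

\begin{lem}\label{penalty}
Let $(\cA1)$ hold, and let $\xi_t,\eta_t\in\Lambda_t^0(\bV)$, $x\in\cK_k(t,\xi)$ and $X=X^{t,\eta;\theta}$. Then for a.e.\ $s\in(t,T)$, with $p=p(s,X-x)$,
\[
\frac{d}{ds}\Psi(s,X-x)+f(s,X,\theta(s))\le-L\eps+\cH^{\theta(s)}(s,x,p)-\la x'(s),p\ra,
\]
and $\Psi(\cdot,X-x)$ is absolutely continuous on $[t,T]$.
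\end{lem}

\begin{proof}
Let $z=X-x$. By (F1), $a$ is absolutely continuous on $[t,T]$ with $a'=2\la z',z\ra$. Its running maximum $b$ is absolutely continuous, and is locally constant on the open set $\{a<b\}$. Therefore $(1-a^2/b^2)b'=0$ a.e., and
\[
\frac{d}{ds}\Psi=-\lambda\Psi+\gamma\Big(1-\frac{a^2}{b^2}\Big)b'+2\gamma\frac ab\,a'=-\lambda\Psi+\la z',p\ra.
\]
By the state equation,
\[
\frac{d}{ds}\Psi+f(s,X,\theta(s))=-\lambda\Psi+\cH^{\theta(s)}(s,X,p)-\la x'(s),p\ra.
\]
Finally, \eqref{energy} and \eqref{lower} give, for every $v\in U$,
\[
\cH^{v}(s,X,p)-\cH^{v}(s,x,p)\le2\kappa\gamma b+L\|z_s\|_{0,\bH}\le(2\kappa+1)\Psi\le\lambda\Psi-L\eps.\qedhere
\]
\end{proof}

\subsection{Uniqueness}

\begin{thm}\label{main}
Let $(\cA1)$ hold. Every viscosity supersolution $u$ of \eqref{SPHJ} satisfies $u\ge V$ on $\Lambda^0(\bH)$ a.s., and every viscosity subsolution $u$ satisfies $u\le V$ on $\Lambda^0(\bH)$ a.s. In particular, $V$ is the only viscosity solution.
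\end{thm}

\begin{proof}
Let $u$ be a supersolution, and fix one $k\ge L$ for which it satisfies Definition \ref{visc}. Fix $t_0<T$, $x^0\in\Lambda^0_{t_0}(\bV)$ and $\eps>0$. Let $\cK=\cK_k(t_0,x^0)$, and note that $\cK_k(t,\xi)\subset\cK$ whenever $\xi\in\cK$ and $t\ge t_0$. Define
\[
Y(t)=\max_{x,y\in\cK}\{V(t,y)-u(t,x)-\Psi(t,y-x)\},\qquad t_0\le t\le T.
\]
By Lemma \ref{paths} and Proposition \ref{DPP}, $Y$ is continuous and adapted, and $E\sup|Y|<\infty$. By \eqref{lower} and the terminal conditions, $Y(T)\le0$. Also,
\[
Y(t_0)=V(t_0,x^0)-u(t_0,x^0)-2L\eps e^{\lambda(T-t_0)}.
\]
It suffices to show that $Y(t_0)\le0$ a.s. Indeed, we may then let $\eps\downarrow0$ and use the continuity of $u$ and $V$, since countably many points $(t_0,x^0)$ are dense in $\Lambda^0(\bH)$. Suppose, then, that $\bP(Y(t_0)>0)>0$.

\medskip
\textbf{Step 1: the contact point.} Let $\tau^*$ be an optimal stopping time for $Y$, as in (F3). Then $\bP(\tau^*<T)>0$, because stopping at $t_0$ on $\{Y(t_0)>0\}$ and at $T$ elsewhere is strictly better than always stopping at $T$. Choose $t_1<T$ with $\bP(\tau^*<t_1)>0$, and put $\tau=\tau^*\wedge t_1$. By optimality,
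\begin{equation}\label{stop}
E_{\sF_\tau}Y(\sigma)\le Y(\tau)\quad\text{a.s. on }\{\tau<t_1\},\qquad\sigma\in\cT^\tau.
\end{equation}
By (F2), the maximum defining $Y(\tau)$ is attained at an $\sF_\tau$-measurable pair $(x,y)=(\xi,\eta)\in\cK\times\cK$. These paths are continuous in $\bV$ by Lemma \ref{paths}. They are also measurable as $\bV$-valued paths, because $\bV$ is separable and $\bH$ is dense in $\bV^*$.

\medskip
\textbf{Step 2: freezing the gradient.} By Lemma \ref{paths}, and since $b\ge\eps^2$, the functions
\begin{equation}\label{family}
s\mapsto x(s),\qquad s\mapsto p(s,y-x)\qquad(x,y\in\cK)
\end{equation}
are uniformly bounded and equicontinuous in $\bV$. In particular, the derivatives $x'=Ax+g$ are uniformly bounded in $\bV^*$ on $(t_0,T)$.

Let $\delta\in(0,1)$. Since $\bV$ is separable, there is a deterministic $q\in\bV$ such that the event
\[
\Omega_\tau=\{\tau<t_1,\ \|p(\tau,\eta-\xi)-q\|_{\bV}<\delta\}\in\sF_\tau
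\]
has positive probability. The norm of $q$ is bounded independently of $\delta$. Choose $h\in(0,T-t_1]$ such that the functions \eqref{family} oscillate by at most $\delta$ on intervals of length $h$, and put $\hat\tau=\tau+h$.

The whole path $\xi$ is $\sF_\tau$-measurable, so $1_{\{s\ge\tau\}}\cH^v(s,\xi,q)$ is progressively measurable. By (F2), there is $\theta\in\cU$ with
\[
\cH^{\theta(s)}(s,\xi,q)=\cH(s,\xi,q),\qquad s\ge\tau.
\]
Let $X=X^{\tau,\eta;\theta}$. It lies in $\cK$ because $k\ge L$.

On $\Omega_\tau$, for all $x\in\cK_k(\tau,\xi)$ and $s\in[\tau,\hat\tau]$, we have $\|x_s-\xi_s\|_{0,\bV}\le2\delta$ and $\|p(s,X-x)-q\|_{\bV}\le2\delta$. Lemma \ref{penalty} and \eqref{HLip} therefore give, for a.e.\ such $s$,
\begin{equation}\label{frozen}
\frac{d}{ds}\Psi(s,X-x)+f(s,X,\theta(s))\le-L\eps+C\delta+\cH(s,\xi,q)-\la x'(s),q\ra,
\end{equation}
where $C$ is deterministic and independent of $\delta$ and $x$. Fix $\delta$ so that $C\delta\le L\eps/2$.

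\medskip
\textbf{Step 3: the test function.} Let $\chi\in C_c^\infty(\bR)$ satisfy $\chi(r)=r$ for $|r|\le1+\sup_{x\in\cK,\,s\le T}|\la x(s),q\ra|$. On $\Lambda(\bV^*)$, define
\[
\phi(s,x)=\chi(\la x(s),q\ra)+E_{\sF_s}\big[u(\tau,\xi)-\la\xi(\tau),q\ra\big]+\int_{s\wedge\tau}^s\Big(\frac{L\eps}2-\cH(r,\xi,q)\Big)dr.
\]
The first term and its gradient $\chi'(\la x(s),q\ra)q$ are bounded and Lipschitz in $x(s)\in\bV^*$, and hence H\"older. The other two terms do not depend on $x$. One is a square integrable martingale, and thus a constant plus a stochastic integral; the other has a bounded adapted integrand. Therefore $\phi\in\cC^1_{\sF}$.

For $s\ge\tau$ and $x\in\cK_k(\tau,\xi)$, the definition reads
\[
\phi(s,x)=u(\tau,\xi)+\int_\tau^s\Big(\la x'(r),q\ra+\frac{L\eps}2-\cH(r,\xi,q)\Big)dr.
\]
In particular, $(\phi-u)(\tau,\xi)=0$. On $\Omega_\tau$ and for $s\le\hat\tau$, integration of \eqref{frozen} gives
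\[
\phi(s,x)\le u(\tau,\xi)+\Psi(\tau,\eta-\xi)-\Psi(s,X-x)-\int_\tau^sf(r,X,\theta(r))\,dr.
\]
By the choice of $(\xi,\eta)$ and the definition of $Y(s)$,
\[
u(\tau,\xi)+\Psi(\tau,\eta-\xi)=V(\tau,\eta)-Y(\tau),\qquad -u(s,x)-\Psi(s,X-x)\le Y(s)-V(s,X).
\]
Combining these relations, we obtain
\[
\sup_{x\in\cK_k(\tau,\xi)}(\phi-u)(s,x)\le\big[Y(s)-Y(\tau)\big]+\Big[V(\tau,\eta)-V(s,X)-\int_\tau^sf(r,X,\theta(r))\,dr\Big].
\]
Take $s=\sigma\wedge\hat\tau$ with $\sigma\in\cT^\tau$. By \eqref{stop} and \eqref{submart}, both brackets have nonpositive $\sF_\tau$-conditional expectation on $\Omega_\tau$. The left side vanishes for $\sigma=\tau$. So \eqref{contact} holds, that is, $\phi\in\overline\cG u(\tau,\xi;\Omega_\tau,k)$.

On the other hand, by Lemma \ref{paths} and \eqref{HLip},
\begin{equation}\label{contra}
-\fd_s\phi(s,x)-\cH(s,x,\nabla\phi(s,x))=-\frac{L\eps}2+\cH(s,\xi,q)-\cH(s,x,q)\longrightarrow-\frac{L\eps}2
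\end{equation}
as $s\downarrow\tau$, uniformly in $x\in\cK_k(\tau,\xi)$. This contradicts \eqref{super}. Hence $u\ge V$.

\medskip
\textbf{Step 4: subsolutions.} Now let $u$ be a subsolution, and fix $\theta\in\cU$. Consider the control problem with a one-point control set and the coefficients
\[
\beta(t,x,\theta(t)),\qquad -f(t,x,\theta(t)),\qquad -G(x).
\]
It satisfies $(\cA1)$, and its value function is $-J(\cdot,\cdot\,;\theta)$. Its Hamiltonian is
\[
\widetilde\cH(t,x,p)=-\cH^{\theta(t)}(t,x,-p)\le-\cH(t,x,-p).
\]
If $\phi\in\overline\cG(-u)(\tau,\xi;\Omega_\tau,k)$, then $-\phi\in\underline\cG u(\tau,\xi;\Omega_\tau,k)$, and \eqref{sub} for $-\phi$ implies \eqref{super} for $\phi$ with $\widetilde\cH$ in place of $\cH$. Thus $-u$ is a supersolution for the new problem, and Steps 1--3 give $u(t,x)\le J(t,x;\theta)$ a.s. Taking the essential infimum over $\theta$ and using continuity, we obtain $u\le V$.
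\end{proof}

\begin{rmk}
The convention for $(s,x)\to(\tau^+,\xi)$ in \cite{QY} can also be read as allowing paths in $\cK_{k'}(\tau,\xi)$ with some $k'\ne k$. This does not affect Theorem \ref{main}. By Lemma \ref{paths} and the choice of $\chi$, the identity in \eqref{contra} holds on $\cK_{k'}(\tau,\xi)$ for $s$ close to $\tau$, and the limit is again uniform.
\end{rmk}

\section{Appendix}

The two arguments below are standard; compare \cite{Q18,Q26} for the first and \cite{CF,QY} for the second.

\subsection{Proof of Proposition \ref{DPP}}

\textbf{Step 1: the state equation.} Fix $\omega$. Starting from $X^0=x$, use (F1) to define $X^{n+1}$ by $(X^{n+1})'=AX^{n+1}+\beta(\cdot,X^n,\theta)$ and $X^{n+1}_t=x_t$. By \eqref{young} and Gronwall's inequality,
\[
\|X^{n+1}_s-X^n_s\|_{0,\bH}^2\le C\int_t^s\|X^n_r-X^{n-1}_r\|_{0,\bH}^2\,dr.
\]
So the iterates converge uniformly to a solution, which is adapted and jointly measurable in $(\omega,t,x)$. By \eqref{energy} and Gronwall's inequality, solutions starting from $x_t$ and $y_t$ differ by at most $e^{\kappa T/2}\|x_t-y_t\|_{0,\bH}$. This gives uniqueness, the flow property, and
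\begin{equation}\label{Ispace}
|I|\le L(T+1),\qquad |I(t,x;\theta)-I(t,y;\theta)|\le C\|x_t-y_t\|_{0,\bH}.
\end{equation}

Let $x\in\Lambda_T^0(\bH)$ and $t\le s$. By the flow property, $I(t,x;\theta)$ and $I(s,X^{t,x;\theta};\theta)$ differ by at most $L(s-t)$. Hence \eqref{mild} and \eqref{Ispace} yield
\begin{equation}\label{Itime}
|I(t,x;\theta)-I(s,x;\theta)|\le\mu_x(s-t),
\end{equation}
where
\[
\mu_x(h)=Ch+C\sup_{0\le r'-r\le h}\|S(r'-r)x(r)-x(r')\|_{\bH}.
\]
This modulus does not depend on $(\omega,\theta)$. It tends to zero with $h$, because $x$ is uniformly continuous and has compact range.

\medskip
\textbf{Step 2: continuity of $V$.} Two controls can be pasted after time $s$ along any event of $\sF_s$. So the family $\{J(s,x;\theta)\}_{\theta\in\cU}$ is closed under minima, and $V(s,x)$ is the decreasing limit of a sequence in it. It follows that $E_{\sF_t}V(s,x)=\essinf_\theta E_{\sF_t}I(s,x;\theta)$ for $t\le s$. By \eqref{Itime},
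\[
|V(t,x)-E_{\sF_t}V(s,x)|\le\mu_x(s-t)\quad\text{a.s.}
\]
Let $\pi_n(t)$ be the first multiple of $T/n$ strictly after $t$, with $\pi_n(T)=T$. Put $V_n(t)=E_{\sF_t}V(\pi_n(t),x)$, using continuous versions of the martingales on each grid interval. This process is c\`adl\`ag, and its jumps are at most $\mu_x(T/n)$. For each $t$, it is a.s.\ within $\mu_x(T/n)$ of $V(t,x)$. By right continuity,
\[
\sup_t|V_n(t)-V_l(t)|\le\mu_x(T/n)+\mu_x(T/l)\quad\text{a.s.}
\]
Thus $V_n$ converges uniformly to a continuous modification of $V(\cdot,x)$.

Carry this out for $x$ in a countable dense subset of $\Lambda_T^0(\bH)$. The bounds \eqref{Ispace} pass to $V$, and outside one null set they hold for all $t$ and all $x,y$ in that subset. Extension by continuity gives the required version.

\medskip
\textbf{Step 3: dynamic programming.} We claim that
\begin{equation}\label{rep}
E[1_\Gamma V(\tau,\xi)]=\inf_{\theta\in\cU}E[1_\Gamma I(\tau,\xi;\theta)].
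\end{equation}
Suppose first that $(\tau,\xi)$ takes finitely many values. Then ``$\le$'' follows from \eqref{value}. For ``$\ge$'', paste the minimizing sequences of Step 2 along the events $\{(\tau,\xi)=(t,x)\}\in\sF_t$.

In general, apply this case to $(\pi_n(\tau),\xi^n)$, where the $\xi^n$ are simple, $\sF_\tau$-measurable and converge to $\xi$. The left sides converge because $V$ is bounded and continuous. By \eqref{Ispace}, \eqref{Itime} and bounded convergence, the expectations on the right converge uniformly in $\theta$. This proves \eqref{rep}.

Finally, the control that follows $\theta$ before $\sigma$ and $\theta'$ afterwards has realized cost
\[
\int_\tau^\sigma f(s,X^{\tau,\xi;\theta},\theta(s))\,ds+I(\sigma,X_\sigma^{\tau,\xi;\theta};\theta'),
\]
and every control has this form. Insert this in \eqref{rep}, and minimize first over $\theta'$, using \eqref{rep} at $(\sigma,X_\sigma^{\tau,\xi;\theta})$. The result is \eqref{dpp}. \qed

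\subsection{Proof of Lemma \ref{ito}}

Both sides are continuous in $s$ and agree at $\tau$. It is therefore enough to compare their increments, on the event $\{\tau\le s_1\}$, over a deterministic interval $[s_1,s_2]\subset(\underline t_j,\underline t_{j+1})$.

Put $r_i=s_1+i(s_2-s_1)/n$. Let $X^n$ equal $X$ on $[0,s_1]\cup\{s_2\}$, and equal $X(r_{i-1})$ on $[r_{i-1},r_i)$ for $1\le i\le n$. Then $X^n\to X$ uniformly on $[0,s_2]$.

The identity in Definition \ref{test}(i) extends to $\sF_r$-measurable paths that are limits of simple ones, because $\phi$, $\fd_t\phi$ and $\fd_\omega\phi$ are continuous in the path and dominated in $L^2$. Apply it on each $[r_{i-1},r_i]$ to the path $X^n$ stopped at $r_{i-1}$, and use the vertical derivative for the jump at $r_i$. Summing over $i$ gives
\[
\phi(s_2,X^n)-\phi(s_1,X)=\int_{s_1}^{s_2}\big(\fd_r\phi(r,X^n)+\la X'(r),P_n(r)\ra\big)dr+\int_{s_1}^{s_2}\fd_\omega\phi(r,X^n)\,dW(r),
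\]
where, for $r\in(r_{i-1},r_i]$,
\[
P_n(r)=\int_0^1\nabla\phi\Big(r_i,\,X^n_{r_i}-\nu\big(X(r_i)-X(r_{i-1})\big)1_{\{r_i\}}\Big)\,d\nu.
\]
Almost surely, $\nabla\phi$ is continuous at every point of the compact set $\{(r,X_r):s_1\le r\le s_2\}$. Hence $P_n\to\nabla\phi(\cdot,X)$ uniformly in $\bV$. Since $X'\in L^2(s_1,s_2;\bV^*)$, the term containing $P_n$ converges. The other two integrals converge by dominated convergence and the It\^o isometry. \qed

\end{document}
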